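# Can the Generalization Error of Over-Parameterized Federated Learning Be Computed Beyond Isotropic Features?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ju, Yang, Liu, Liang and Shroff computed the model error of federated averaging (FedAvg) for linear regression when each client trains to convergence on fresh standard Gaussian features. We remove the isotropy assumption. For covariances that vary arbitrarily across clients and rounds, we give an exact finite-sample expression for the error in every quadratic metric, under the same dimension condition as theirs. We then reduce its coefficients to elementary functions of the spectrum, with relative error $O(1/\rho)$. Here $\rho$ is an effective over-parameterization gap that equals $p-n$ for isotropic features. The order $1/\rho$ is optimal and the constant is universal. When the clients share a covariance, the approximation is multiplicative and uniform in the number of rounds. This gives a necessary and sufficient condition for benign overfitting in FedAvg. It also shows that clients who interpolate noisy data can jointly attain the minimax rate for power-law spectra in a constant number of rounds.

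## 1 Introduction

In federated learning (FL), clients train on their own data and a server averages the resulting models. If the model is over-parameterized and local training runs to convergence, each client fits its noisy labels exactly. The main theorem of Ju et al. [1, Theorem 3] gives the error of this procedure after any number of rounds, for a linear model with features drawn from $\mathcal N(0,I)$.

Isotropy excludes two effects. First, clients cannot differ in their feature distributions. Second, the spectrum plays no role, although it decides whether overfitting is benign for a single learner [2]. The proof in [1] needs isotropy to average the projection onto a client's data. This leads to the following question.

> **(Q)** What is the generalization error of FedAvg with converged local updates when the feature covariances are arbitrary, and when does it vanish?

Our contributions are as follows.

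- **An exact formula.** Theorem 1 allows covariances that depend on the client and the round and need not commute. It contains [1, Theorem 3] as a special case.
- **An elementary formula with optimal accuracy.** Proposition 1 evaluates every coefficient to relative error $O(1/\rho)$, with no condition on the spectrum other than that $\rho$ exceeds a universal constant. Theorems 2 and 3 carry this accuracy through all rounds.
- **Sharp consequences.** Proposition 2 characterizes benign overfitting in FedAvg and finds the number of rounds needed for the minimax rate.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results, Sections 5 and 6 outline the arguments, and Section 7 concludes. Complete proofs are in the supplemental material.

## 2 Related Work

**1) Federated and Distributed Regression:** The closest work is [1], whose model we adopt. FedAvg has also been studied through high-dimensional asymptotics [3] and nonparametric upper bounds [4]. One-shot averaging is minimax optimal for ridge estimators [5], and Mücke et al. [6] bound the risk of one-shot averages of minimum-norm interpolators. With one client, our iteration is a block Kaczmarz method, for which recent work gives worst-case rates on consistent systems [7]. These works do not give the exact multi-round error of local interpolation with anisotropic features.

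**2) Benign Overfitting and Deterministic Equivalents:** For one learner and one round, Bartlett et al. [2] characterize benign overfitting. Cheng and Montanari [8] prove dimension-free multiplicative risk approximations, and Cheng [9] extends this theory to spectral filters. Our parameter $\kappa$ is their effective regularization, and our elementary formula agrees to leading order with the ridgeless formula of [8] when $m=t=1$. The results of [8] hold with high probability and allow non-Gaussian designs, with error terms that depend on further properties of the spectrum and the signal. Ours concern expectations under Gaussian designs, and cover many clients and rounds.

**3) Moments of Random Projections:** The mean of the pseudo-inverse of a real singular Wishart matrix is known for identity covariance [10]. For general covariance, Imori and von Rosen [11] give bounds and note that no exact result is available, and [12] gives asymptotics. Exact formulas exist for a complex analogue [13] and for a determinantal surrogate design [14]. Dereziński and Rebrova [15, Theorem 3.8] approximate the mean projection for sub-Gaussian designs with relative error $O(r_\Sigma^{-1/2})$, where $r_\Sigma=\operatorname{tr}\Sigma/\|\Sigma\|$. They require $r_\Sigma\gtrsim\max\{n,\log\operatorname{cond}\Sigma\}$. For Gaussian designs, Proposition 1 gives error $O(1/r_\Sigma)$ in that range, applies well outside it, and also covers second moments.

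**4) Borrowed Techniques:** Twofold integrals for determinant ratios of real Wishart matrices were obtained by supersymmetry in [16]. Lemma 2 is an elementary variant of that idea. Gaussian integration by parts and leave-out identities are standard in random matrix theory [17]. Covariance recursions are standard in the analysis of SGD [18].

## 3 System Model

### 3.1 Ground Truth and Training Data

There are $m$ clients. In round $t$, client $i$ receives $X_{i,t}\in\mathbb R^{p\times n_{i,t}}$ and
$$y_{i,t}=X_{i,t}^\top w_{i,t}+\xi_{i,t}.$$
The learning target is $w^*$. The deterministic vectors $\gamma_{i,t}=w^*-w_{i,t}$ measure heterogeneity.

**Assumption 1.** The columns of $X_{i,t}$ are i.i.d. $\mathcal N(0,\Sigma_{i,t})$ with $\Sigma_{i,t}\succ0$. The noise $\xi_{i,t}$ has mean zero and covariance $\sigma_{i,t}^2I$. All these matrices and noise vectors are independent.

### 3.2 Learning Process

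Starting from a deterministic $\hat w_0$, each client runs gradient descent to convergence, which is the case $K=\infty$ of [1]. The server then averages:
$$\hat w_{i,t}=\hat w_{t-1}+(X_{i,t}^\top)^+(y_{i,t}-X_{i,t}^\top\hat w_{t-1}),\qquad \hat w_t=\sum_i\omega_{i,t}\hat w_{i,t}.$$
Here $\omega_{i,t}=n_{i,t}/\sum_jn_{j,t}$ and $^+$ denotes the pseudo-inverse.

### 3.3 Performance Metric

Let $\Delta_t=w^*-\hat w_t$ and $\|x\|_W^2=x^\top Wx$. For $W\succeq0$, we study
$$\mathcal R_t(W)=\mathbb E\|\Delta_t\|_W^2.$$
This is the excess test error when test features have covariance $W$. The model error of [1] is $\mathcal R_t(I)$.

### 3.4 Further Notation

For one design $X$ with parameters $(\Sigma,n)$, let $P=XX^+$. For symmetric $B$, define
$$\Pi=\mathbb EP,\qquad \Phi(B)=\mathbb E[(P-\Pi)B(P-\Pi)],\qquad N=\mathbb E(XX^\top)^+.$$
Matrix entries refer to an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_1,\dots,\lambda_p$. Subscripts $i,t$ indicate the client and the round. Constants $c,C,\rho_0$ and those in $O(\cdot)$ are universal unless stated otherwise.

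## 4 Main Results

### 4.1 The Exact Error

Set $\lambda_0=0$ and $\lambda=(\lambda_0,\dots,\lambda_p)$, and let $\mathbf e_0,\dots,\mathbf e_p$ be the coordinate vectors. Write
$$\phi_l(a)=\frac1{1+a\lambda_l},\qquad \psi(a)=\prod_l\phi_l(a)^{1/2}.$$
For $x\in[0,\infty)^{p+1}$ and $n\ge2$, define
$$\Psi(x)=\frac18\int_0^\infty\!\!\int_0^\infty|a-b|(ab)^{\frac{n-3}2}\psi(a)\psi(b)\sum_{k\ne l}x_kx_l\,\phi_k(a)\phi_l(b)\,e_{n-2}(x_{\setminus kl})\,da\,db. \tag{1}$$
The sum is over ordered pairs. The factor $e_{n-2}(x_{\setminus kl})$ is the elementary symmetric polynomial of degree $n-2$ in the coordinates other than $k,l$. For $n=1$, put $\Psi(x)=\frac12\int_0^\infty\psi(a)\sum_kx_k\phi_k(a)\,da$.

Define the following functions of $\lambda$:
$$\pi_j=1-\Psi(\lambda-\lambda_j\mathbf e_j),\qquad \tau=\Psi(\lambda+\mathbf e_0)-1,$$
$$q_{jk}=\mathbf 1_{j=k}\,\pi_j(1-\pi_j)-\lambda_k\frac{\partial\pi_j}{\partial\lambda_k},\qquad q'_{jk}=\frac{\lambda_j\pi_k-\lambda_k\pi_j}{\lambda_j-\lambda_k}-\pi_j\pi_k\quad(j\ne k).$$
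The last quotient is extended by continuity to $\lambda_j=\lambda_k$.

**Theorem 1.** *Suppose that Assumption 1 holds and $|p-n_{i,t}|>1$ for all $i,t$. Then*
$$\mathcal R_t(W)=g_t^\top Wg_t+\operatorname{tr}(W\Omega_t), \tag{2}$$
*where $g_0=\Delta_0$, $\Omega_0=0$ and, with $A_t=I-\sum_i\omega_{i,t}\Pi_{i,t}$ and $u_{i,t}=g_{t-1}-\gamma_{i,t}$,*
$$\begin{aligned}g_t&=g_{t-1}-\sum_i\omega_{i,t}\Pi_{i,t}u_{i,t},\\ \Omega_t&=A_t\Omega_{t-1}A_t+\sum_i\omega_{i,t}^2\Big[\Phi_{i,t}\big(\Omega_{t-1}+u_{i,t}u_{i,t}^\top\big)+\sigma_{i,t}^2N_{i,t}\Big].\end{aligned} \tag{3}$$
*For an over-parameterized client ($p>n+1$),*
$$\begin{gathered}\Pi=\operatorname{diag}(\pi_j),\qquad N=\operatorname{diag}\Big(-\lambda_j\frac{\partial\tau}{\partial\lambda_j}\Big),\\ \Phi(B)_{jj}=\sum_kq_{jk}B_{kk},\qquad\Phi(B)_{jk}=q'_{jk}B_{jk}\quad(j\neq k).\end{gathered} \tag{4}$$
*For an under-parameterized client ($p<n-1$), $\Pi=I$, $\Phi=0$ and $N=\Sigma^{-1}/(n-p-1)$.*

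The proof is in Appendix B. When $\Sigma=I$ and $p>n+1$, we have
$$\Pi=\frac npI,\qquad \operatorname{tr}\Phi(B)=\frac np\Big(1-\frac np\Big)\operatorname{tr}B,\qquad \operatorname{tr}N=\frac n{p-n-1}.$$
Taking traces in (3) then recovers the general formulas of [1, Theorem 3]. In the balanced case, both those formulas and ours give the heterogeneity coefficient $\frac n{mp}(1-\frac np)$. The simplified constant $D$ printed in [1] has $\frac np$ in its place.

**Insight 1) Differences in feature covariance move the limit of FedAvg.** In a stationary system, (3) gives
$$g_t\to\Big(\sum_i\omega_i\Pi_i\Big)^{-1}\sum_i\omega_i\Pi_i\gamma_i.$$
The mean model therefore tends to the minimizer of $\sum_i\omega_i\|w-w_i\|_{\Pi_i}^2$. This can differ from $w^*$ even with equal sample sizes and $\sum_i\gamma_i=0$, which cannot happen for isotropic features. Local updates are known to distort the objective [19], and Theorem 1 identifies the distortion under interpolation.

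### 4.2 An Elementary Formula

For $p>n$, let $\kappa>0$ solve $\sum_j\lambda_j/(\lambda_j+\kappa)=n$. Define
$$H=\Sigma(\Sigma+\kappa I)^{-1},\qquad V=H(I-H),\qquad\nu=\operatorname{tr}V,\qquad\rho=\frac{\nu}{\|H\|},$$
and write $h_j,v_j$ for the eigenvalues of $H,V$. We call $\rho$ the *effective gap*. Lemma 1 shows that
$$\max\Big\{\nu,\ \frac{\operatorname{tr}\Sigma}{\|\Sigma\|}-n,\ \frac{p-n}{\operatorname{cond}\Sigma}\Big\}\le\rho\le p-n. \tag{5}$$
For power-law spectra with $p\ge2n$, $\rho$ is of order $n$ (Appendix E).

**Proposition 1.** *If $\rho\ge\rho_0$, then*
$$\pi_j=h_j+O\Big(\frac{v_j}\rho\Big),\qquad N_{jj}=\big(1+O(\rho^{-1})\big)\frac{v_j}{\kappa\nu},$$
$$q_{jk}=\big(1+\mathbf 1_{j=k}+O(\rho^{-1})\big)\frac{v_jv_k}\nu,\qquad q'_{jk}=\big(1+O(\rho^{-1})\big)\frac{v_jv_k}\nu.$$

The proof is in Appendix C. The order cannot be improved, since for $\Sigma=I$ the relative error in $N$ is exactly $1/(\rho-1)$. By (5), the proposition also gives the $O(1/p)$ rate conjectured in [14], for Gaussian designs in the over-parameterized regime.

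Let $\bar{\mathcal R}_t(W)$ be the value of (2)–(3) after the substitutions
$$\Pi\to H,\qquad\Phi(B)\to\bar\Phi(B)=\frac{\operatorname{tr}(VB)V+VBV}\nu,\qquad N\to\bar N=\frac V{\kappa\nu}. \tag{6}$$
Also put
$$\mu_t=\lambda_{\min}\Big(\sum_i\omega_{i,t}H_{i,t}\Big),\qquad D_t=\sum_i\Big(\omega_{i,t}\|\gamma_{i,t}\|_{H_{i,t}}^2+\frac{\omega_{i,t}^2\sigma_{i,t}^2}{\kappa_{i,t}}\Big).$$

**Theorem 2.** *Suppose that Assumption 1 holds and $\rho_{i,s}\ge\rho\ge\rho_0$ for all $i$ and $s\le t$. Then*
$$|\mathcal R_t(W)-\bar{\mathcal R}_t(W)|\le\frac{C\|W\|}\rho\Big[\|\Delta_0\|^2\prod_{s=1}^t\Big(1-\frac{\mu_s}2\Big)+\sum_{s=1}^tD_s\prod_{l=s+1}^t\Big(1-\frac{\mu_l}2\Big)\Big].$$

The proof is in Appendix D. In a stationary system, the bracket is bounded uniformly in $t$.

**Insight 2) Local interpolation acts as a proximal step with added noise.** On average, a client multiplies its own error by approximately $I-H=(I+\Sigma/\kappa)^{-1}$. This is a proximal step of size $1/\kappa$ on its population loss. That interpretation is known for one round [8, 14]. Theorem 2 shows that it remains accurate over many rounds with heterogeneous clients, and (6) specifies the noise.

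### 4.3 The Shared-Covariance Case

We now take the simple case of [1] with a general $\Sigma$ in place of $I$. For all $i,t$, assume
$$\Sigma_{i,t}=\Sigma,\quad n_{i,t}=n,\quad\sigma_{i,t}=\sigma,\quad\sum_i\gamma_{i,t}=0,\quad\frac1m\sum_i\gamma_{i,t}\gamma_{i,t}^\top=\Gamma. \tag{7}$$
Write $\mathcal R_t=\mathcal R_t(\Sigma)$ and $\bar{\mathcal R}_t=\bar{\mathcal R}_t(\Sigma)$. Define
$$\mathcal B(s)=\|(I-H)^s\Delta_0\|_\Sigma^2,\qquad\mathcal V_t=\frac1{m\nu}\sum_jh_j\min\{1,th_j\},\qquad\varsigma^2=\sigma^2+\kappa\operatorname{tr}(V\Gamma).$$

**Theorem 3.** *Suppose that Assumption 1 and (7) hold and $\rho\ge\rho_0$. With $\delta=C/\rho\le1/10$, for all $m,t\ge1$,*
$$\mathcal B\big((1+\delta)t\big)+\tfrac14\varsigma^2\mathcal V_t\ \le\ \mathcal R_t\ \le\ \mathcal B\big((1-\delta)t\big)+22\big(\varsigma^2+\mathcal B(1)\big)\mathcal V_t. \tag{8}$$
*Moreover, whenever $\bar{\mathcal R}_t>0$,*
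$$\Big|\log\frac{\mathcal R_t}{\bar{\mathcal R}_t}\Big|\le\frac C\rho\log\Big(2+\frac{n\mathcal R_0}{\nu\bar{\mathcal R}_t}\Big). \tag{9}$$

The proof, in Appendix E, also shows that $\bar{\mathcal R}_t\ge\varsigma^2\mathcal V_1/4$. The right side of (9) is thus bounded uniformly in $t$ whenever there is noise or heterogeneity.

**Proposition 2.** *Consider a sequence of systems as in Theorem 3. Let $\sigma^2$ be bounded above and away from zero, and let $\mathcal R_0$ and $\operatorname{tr}(\Sigma\Gamma)$ be bounded.*

*(1) With all of $m,n,p,t,\Sigma$ allowed to vary, $\mathcal R_t\to0$ if and only if $\mathcal B(t)\to0$ and $\mathcal V_t\to0$.*

*(2) Fix $\alpha>1$, $\beta>0$ and $t\ge1$. Let $\lambda_j=j^{-\alpha}$, $p\ge2n$ and $n\to\infty$. Then, uniformly in $m$ and $p$,*
$$\sup_{\|\Sigma^{1/2-\beta}\Delta_0\|\le1}\mathcal R_t\ \asymp\ n^{-2\alpha\min\{\beta,t\}}+\frac1m.$$

**Insight 3) With a fixed number of clients, no spectrum keeps overfitting benign indefinitely.** More rounds remove the initial error, as observed in [1]. However, $\mathcal V_t$ increases to $n/(m\nu)\ge1/m$. Hence
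$$\liminf_{t\to\infty}\mathcal R_t\ge\frac{\sigma^2}{4m}$$
for every spectrum with $\rho\ge\rho_0$, including those that are benign for a single interpolator.

**Insight 4) Interpolating clients can be minimax optimal together.** In Proposition 2(2), one client alone has error of constant order. Let $M=mnt$ be the total sample size and $s=\min\{\beta,t\}$. The best split is $m\asymp n^{2\alpha s}$, which gives error of order $M^{-2\alpha s/(2\alpha s+1)}$. The minimax rate for this eigenvalue decay and smoothness is $M^{-2\alpha\beta/(2\alpha\beta+1)}$ [20]. In this setting, $\lceil\beta\rceil$ rounds are therefore necessary and sufficient to attain it.

## 5 Proof Sketch of Theorem 1

The recursion follows by conditioning on the past, so the work lies in (4). Sign changes and plane rotations of the features express all second moments of $P$ through $\pi_j$ and its derivatives. Both $1-\pi_j$ and $1+\tau$ are expected ratios of determinants. Writing the denominator as a Gaussian integral makes the entries of the design independent again, and only two integration variables survive.

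## 6 Proof Sketch of Theorems 2 and 3

Proposition 1 rests on moment bounds for traces of powers of $(X^\top X)^{-1}$. Integration by parts gives equations in which each trace is multiplied by $\operatorname{tr}H(I-P)$. The inequality $\operatorname{tr}(P-H)^2\ge0$ forces this factor to be at least $\nu/2$ for *every* projection $P$ of rank $n$. This replaces the usual conditions on the spectrum.

To prevent errors from compounding over rounds, we place the exact and elementary recursions in a one-parameter family. We bound that family crudely for perturbations of constant size. The Schwarz lemma (Theorem 2) or log-convexity (Theorem 3) then gives the accuracy $1/\rho$.

## 7 Conclusion

We computed the error of FedAvg with converged local updates for arbitrary Gaussian covariances, and derived an elementary approximation and a criterion for benign overfitting. As in [1], the features are Gaussian and each round uses fresh data. The approximations require $\rho\ge\rho_0$, which can fail near the interpolation threshold or under fast exponential decay. Theorem 1 has no such requirement. Reused data and non-Gaussian features are not treated here.

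---

# Supplemental Material

| Appendix | Content |
|---|---|
| A | Lemmas on one Gaussian design |
| B | Proof of Theorem 1 |
| C | Proof of Proposition 1 |
| D | Proof of Theorem 2 |
| E | Proofs of Theorem 3 and Proposition 2 |

## A Useful Lemmas

Fix one design with $p>n$ and $\Sigma=\operatorname{diag}(\lambda_j)$. Write $X=\Sigma^{1/2}Z$, where the rows $z_l^\top$ of $Z$ are independent $\mathcal N(0,I_n)$. Then
$$G:=X^\top X=\sum_l\lambda_lz_lz_l^\top,\qquad P_{jk}=\sqrt{\lambda_j\lambda_k}\,z_j^\top G^{-1}z_k.$$
Put $h_*=\|H\|$ and $\varepsilon=1/\rho=h_*/\nu$.

**Lemma 1.** *The bounds (5) hold. If $\rho\ge1$, then $\nu\ge1/2$.*

*Proof.* We have $\rho=\sum_j(h_j/h_*)(1-h_j)$ and $\lambda_j/\|\Sigma\|\le h_j/h_*\le1$. Together with $\sum_jh_j=n$ and $h_*\le1$, this gives (5). If $h_*\le1/2$, then $\nu\ge n/2$. Otherwise $\nu\ge\rho/2$. ∎

**Lemma 2.** *Let $z_0\sim\mathcal N(0,I_n)$ be independent of $Z$. For $x\ge0$,*
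$$\Psi(x)=\mathbb E\,\frac{\det\big(\sum_{l=0}^px_lz_lz_l^\top\big)}{\det G}.$$

*Proof.* All integrands are nonnegative, so we may exchange integrals. For $n=1$, insert $G^{-1}=\frac12\int_0^\infty e^{-aG/2}da$ and evaluate the Gaussian expectation. For $n\ge2$, use
$$\frac1{\det G}=(2\pi)^{-n}\int_{\mathbb R^{n\times2}}\exp\Big(-\frac12\sum_l\lambda_lz_l^\top\Theta\Theta^\top z_l\Big)d\Theta.$$

Fix $\Theta$ and let $a,b$ be the eigenvalues of $\Theta^\top\Theta$. A common rotation of the $z_l$ preserves their law and the numerator. We may therefore assume $\Theta\Theta^\top=\operatorname{diag}(a,b,0,\dots,0)$. The exponential weight then has expectation $\psi(a)\psi(b)$. Under the normalized weighted law, all coordinates are independent and centered, and $z_l$ has coordinate variances $\phi_l(a),\phi_l(b),1,\dots,1$.

By the Cauchy–Binet formula, the numerator equals
$$\sum_{|\mathcal S|=n}\det(Z_{\mathcal S})^2\prod_{l\in\mathcal S}x_l,$$
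where $Z_{\mathcal S}$ has rows $z_l^\top$, $l\in\mathcal S$. Terms of $\det Z_{\mathcal S}$ from distinct permutations are orthogonal under the weighted law. The weighted mean of $\det(Z_{\mathcal S})^2$ is therefore
$$(n-2)!\sum_{k\ne l\in\mathcal S}\phi_k(a)\phi_l(b).$$
Summing over $\mathcal S$ gives $(n-2)!$ times the sum in (1).

Finally, the Wishart eigenvalue Jacobian [21, Section 3.2] states that, for symmetric $f\ge0$,
$$(2\pi)^{-n}\int f(a,b)\,d\Theta=c_n\int_0^\infty\!\!\int_0^\infty f(a,b)\,|a-b|(ab)^{\frac{n-3}2}\,da\,db.$$
Take $f=e^{-(a+b)/2}$ and substitute $s=a+b$, $u=ab$. This gives
$$1=2c_n\int_0^\infty e^{-s/2}\int_0^{s^2/4}u^{\frac{n-3}2}\,du\,ds=8(n-2)!\,c_n,$$
which yields the factor $1/8$ in (1). ∎

For the next two lemmas, scale $\Sigma$ so that $\kappa=1$. Then $h_l=\lambda_l(1-h_l)$. For $J\subset\{1,\dots,p\}$ with $|J|\le2$, set
$$Q_J=\Big(\sum_{l\notin J}\lambda_lz_lz_l^\top\Big)^{-1},\qquad s_k^J=\operatorname{tr}Q_J^k.$$
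In these lemmas, $\lesssim$ hides constants that depend only on the moment order $r$, and $\rho$ is assumed to exceed such a constant.

**Lemma 3.** *For every $r\ge1$,*
$$\|s_1^J-1\|_{L^r}\lesssim\frac{\sqrt{h_*}}\nu,\qquad\|s_2^J\|_{L^r}\lesssim\frac1\nu,\qquad\|s_3^J\|_{L^r}\lesssim\frac1{\nu^2}.$$

*Proof.* We may assume that $r$ is even. Drop $J$ from the notation, and let sums over $l$ run over $l\notin J$. Put $L_l^{(k)}=\lambda_lz_l^\top Q^kz_l\ge0$, so that $\sum_lL_l^{(k)}=s_{k-1}$ with $s_0=n$. Define
$$d=n-\sum_lh_l\in[0,2h_*],\qquad Y=\sum_lh_l\big(1-L_l^{(1)}\big).$$

The numbers $L_l^{(1)}$ form the diagonal of the rank-$n$ projection $P'$ of the design with rows $J$ deleted. With $H'=\operatorname{diag}(h_l)_{l\notin J}$,
$$0\le\operatorname{tr}(P'-H')^2=d+2Y-\sum_lv_l.$$
Hence, almost surely,
$$Y\ge(\nu-4h_*)/2\ge\nu/4. \tag{10}$$

Direct differentiation gives $\nabla_{z_l}s_k=-2k\lambda_lQ^{k+1}z_l$ and
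$$\operatorname{div}_{z_l}(Q^kz_l)=s_k-\sum_{a=1}^ks_aL_l^{(k+1-a)}-kL_l^{(k+1)}.$$
For a polynomial $f$, apply Gaussian integration by parts to $\mathbb E[f(s_k)\,z_l^\top Q^kz_l]$. Multiplying by $h_l$ and summing over $l$ gives
$$\begin{aligned}\mathbb E[f(s_k)s_kY]={}&\mathbb E\Big[f(s_k)\sum_l\Big((1-h_l)L_l^{(k)}+h_l\sum_{a=1}^{k-1}s_aL_l^{(k+1-a)}+kh_lL_l^{(k+1)}\Big)\Big]\\&+2k\,\mathbb E\Big[f'(s_k)\sum_lh_lL_l^{(2k+1)}\Big].\end{aligned} \tag{11}$$

To justify this, note that given the other rows, $Q$ is almost surely a smooth bounded function of $z_l$. For the choices of $f$ below, every term is bounded by a polynomial in $s_1$ whose degree depends only on $r$. Also, $s_1$ is at most $\lambda_{\min}(\Sigma)^{-1}$ times the trace of a standard inverse Wishart matrix. The diagonal entries of that matrix are inverse $\chi^2$ variables with $p-|J|-n+1\ge\rho-1$ degrees of freedom. Thus all the expectations are finite.

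Take $k=1$ and $f(s)=(s-1)^{r-1}$. Since $\sum_l(1-h_l)L_l^{(1)}=Y+d$, (10) and (11) give
$$\frac\nu4\,\mathbb E(s_1-1)^r\le h_*\mathbb E\big[|s_1-1|^{r-1}(2+s_1)\big]+2(r-1)h_*\mathbb E\big[(s_1-1)^{r-2}s_2\big].$$
With $x=\|s_1-1\|_{L^r}$, Hölder's inequality yields $x^2\lesssim\varepsilon x(3+x)+\varepsilon\|s_2\|_{L^{r/2}}$. For small $\varepsilon$, this implies
$$x^2\lesssim\varepsilon^2+\varepsilon\|s_2\|_{L^{r/2}}. \tag{12}$$
Using $s_2\le s_1^2$ in (12), we obtain $\|s_1\|_{L^r}\lesssim1$.

Next take $k\in\{2,3\}$ and $f(s)=s^{r-1}$. Since $s_{2k}\le s_k^2$,
$$\Big(\frac\nu4-2krh_*\Big)\mathbb Es_k^r\le\mathbb E\Big[s_k^{r-1}\Big(s_{k-1}+\sum_{a=1}^{k-1}s_as_{k-a}\Big)\Big].$$
The coefficient on the left is at least $\nu/8$. Hölder's inequality, with the preceding bounds applied at order $2r$, gives in turn
$$\|s_2\|_{L^r}\lesssim\nu^{-1}\|s_1+s_1^2\|_{L^r}\lesssim\nu^{-1},\qquad\|s_3\|_{L^r}\lesssim\nu^{-1}\|s_2+2s_1s_2\|_{L^r}\lesssim\nu^{-2}.$$
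Returning to (12), we get $x^2\lesssim\varepsilon^2+\varepsilon/\nu\lesssim h_*/\nu^2$. ∎

**Lemma 4.** *Let $|J|\in\{1,2\}$. Let $Z_J$ consist of the rows in $J$, and let $\Sigma_J,H_J,V_J,P_J$ denote principal submatrices. Put*
$$S=Z_JQ_JZ_J^\top,\qquad T=S-I,\qquad F=H_J^{1/2}TH_J^{1/2}.$$
*Then*
$$I-P_J=\big(I+\Sigma_J^{1/2}S\Sigma_J^{1/2}\big)^{-1}=(I-H_J)^{1/2}(I+F)^{-1}(I-H_J)^{1/2}. \tag{13}$$
*Moreover, $\|T\|_{L^r}\lesssim\nu^{-1/2}$ and $\|(I+F)^{-1}\|_{L^r}\lesssim1$ in operator norm. Every product of three entries of $T$ has expectation $O(\nu^{-2})$.*

*Proof.* The first equality in (13) is the Woodbury identity. The second uses $(I+\Sigma_J)^{-1}=I-H_J$.

Condition on $Q_J$, and let $\vartheta_1,\dots,\vartheta_n$ be its eigenvalues. By rotation invariance,
$$T=(s_1^J-1)I+\sum_{c=1}^n\vartheta_c(\chi_c\chi_c^\top-I), \tag{14}$$
where the $\chi_c$ are independent $\mathcal N(0,I_{|J|})$. The entries of the sum are centered Gaussian quadratic forms. Their conditional $L^r$ norms are $\lesssim(s_2^J)^{1/2}$, and their conditional mixed third moments are $O(s_3^J)$. Lemma 3 and $\nu\ge1/2$ now give the bound on $T$. They also bound the expectation of a triple product by
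$$C\,\mathbb E\big[s_3^J+|s_1^J-1|s_2^J+|s_1^J-1|^3\big]=O(\nu^{-2}).$$

It remains to bound the inverse of $I+F=I-H_J+H_J^{1/2}SH_J^{1/2}$. If $h_*\le1/2$, its norm is at most $2$. Suppose that $h_*>1/2$. The norm is at most $\max\{1,\|S^{-1}\|\}$, and we control $S^{-1}$ by duality.

The orthogonal complement of $\operatorname{range}(\Sigma^{1/2}Z)$ is $\Sigma^{-1/2}(\operatorname{range}Z)^\perp$, and $(\operatorname{range}Z)^\perp$ is a uniformly random subspace. So $I-P$ has the law of the projection for the parameters $(\Sigma^{-1},p-n)$. These parameters have $\kappa=1$, the same $\nu$, and effective gap at least $\nu\ge\rho/2$.

Let $S'$ be the analogue of $S$ for this dual design. By (13),
$$P_J=\big(I+\Sigma_J^{-1/2}S^{-1}\Sigma_J^{-1/2}\big)^{-1}.$$
Comparison with (13) for the dual design shows that $S^{-1}$ and $S'$ have the same law. The bound already proved for $T$, applied to the dual design, gives $\|S'\|_{L^r}\lesssim1$. ∎

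## B Proof of Theorem 1

**The recursion.** Omit the index $t$ on client quantities. The update reads
$$\Delta_t=A_t\Delta_{t-1}+\sum_i\omega_i\Pi_i\gamma_i-\sum_i\omega_i\Big[(P_i-\Pi_i)(\Delta_{t-1}-\gamma_i)+(X_i^\top)^+\xi_i\Big].$$
Given the past, the brackets are independent and centered, and the two terms within each bracket are uncorrelated. The conditional covariance of the $i$-th bracket is
$$\Phi_i\big((\Delta_{t-1}-\gamma_i)(\Delta_{t-1}-\gamma_i)^\top\big)+\sigma_i^2N_i.$$
Hence $g_t=\mathbb E\Delta_t$ and $\Omega_t=\operatorname{Cov}\Delta_t$ satisfy (2) and (3).

If $p<n-1$, then $P=I$ and $N$ is the inverse Wishart mean $\Sigma^{-1}/(n-p-1)$ [21]. From now on let $p>n+1$.

**First moments.** Replacing $z_j$ by $-z_j$ preserves the law of $Z$. It conjugates $P$ and $(XX^\top)^+=XG^{-2}X^\top$ by a diagonal sign matrix. So $\Pi$ and $N$ are diagonal. The matrix determinant lemma gives
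$$\frac{\det(G-\lambda_jz_jz_j^\top)}{\det G}=1-P_{jj},\qquad\frac{\det(G+z_0z_0^\top)}{\det G}=1+z_0^\top G^{-1}z_0.$$
By Lemma 2, $\mathbb EP_{jj}=\pi_j$ and $\mathbb E\operatorname{tr}G^{-1}=\tau$. Furthermore,
$$\lambda_j\partial_{\lambda_j}\operatorname{tr}G^{-1}=-(XG^{-2}X^\top)_{jj},\qquad\lambda_k\partial_{\lambda_k}P_{jj}=\mathbf 1_{j=k}P_{jj}-P_{jk}^2.$$
The first expression is dominated by $\operatorname{tr}(Z^\top Z)^{-1}/\lambda_{\min}(\Sigma)$, which is integrable because $p>n+1$. The second is bounded. Differentiating under the expectation gives the formula for $N$ and
$$q_{jk}=\mathbb E(P-\Pi)_{jk}^2. \tag{15}$$

**Second moments.** By the sign symmetry, $\mathbb E[(P-\Pi)_{ja}(P-\Pi)_{bk}]$ vanishes unless each index occurs an even number of times. Together with (15), this gives the formula for $\Phi(B)_{jj}$. For $j\ne k$, it gives
$$\Phi(B)_{jk}=\big(\mathbb E[P_{jj}P_{kk}+P_{jk}^2]-\pi_j\pi_k\big)B_{jk}.$$

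Let $M_{jk}=z_j^\top G^{-1}z_k$. Apply the law-preserving rotation
$$(z_j,z_k)\mapsto(z_j\cos\varphi+z_k\sin\varphi,\ z_k\cos\varphi-z_j\sin\varphi).$$
At $\varphi=0$, the derivative of $G$ is $(\lambda_j-\lambda_k)(z_jz_k^\top+z_kz_j^\top)$. The derivative of $M_{jk}$ is therefore
$$M_{kk}-M_{jj}-(\lambda_j-\lambda_k)(M_{jj}M_{kk}+M_{jk}^2).$$
This is bounded, and $\mathbb EM_{jk}$ does not depend on $\varphi$, so its expectation is zero. Multiplying by $\lambda_j\lambda_k$ gives
$$(\lambda_j-\lambda_k)\,\mathbb E[P_{jj}P_{kk}+P_{jk}^2]=\lambda_j\pi_k-\lambda_k\pi_j.$$
The expectation is continuous in $\lambda$, which covers equal eigenvalues. This proves (4), and also shows that
$$q'_{jk}=q_{jk}+\operatorname{Cov}(P_{jj},P_{kk}). \tag{16}$$
∎

## C Proof of Proposition 1

Rescaling $\Sigma$ leaves $P$, $H$ and $\kappa N$ unchanged, so assume $\kappa=1$. We use Lemmas 3 and 4 for finitely many fixed moment orders, so all constants are universal. Recall that $\varepsilon/\nu=h_*/\nu^2$ and $\nu\ge1/2$.

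**Step 1: Entries of the projection.** Let $J=\{j,k\}$ with $j\ne k$. Expanding (13) gives $P_J-H_J=V_J^{1/2}UV_J^{1/2}$, where
$$U=T-TH_JT+TH_JTH_J^{1/2}(I+F)^{-1}H_J^{1/2}T.$$
By Lemma 4, the three terms have $L^2$ norms $O(\nu^{-1/2})$, $O(h_*\nu^{-1})$ and $O(h_*^2\nu^{-3/2})$. Hence
$$\mathbb EU_{jj}=\mathbb Es_1^J-1+O(\varepsilon). \tag{17}$$

Consider the expected product of two entries of $U$. The cross terms between $T$ and $TH_JT$ are $O(h_*\nu^{-2})$, by the triple-product bound of Lemma 4. All other terms, except the product of the two entries of $T$, are $O(h_*\nu^{-2})$ by the Cauchy–Schwarz inequality. By (14),
$$\mathbb ET_{jk}^2=\mathbb Es_2^J,\qquad\mathbb ET_{jj}^2=2\mathbb Es_2^J+\mathbb E(s_1^J-1)^2,\qquad\mathbb ET_{jj}T_{kk}=\mathbb E(s_1^J-1)^2.$$
Lemma 3 then gives
$$\mathbb EU_{jk}^2=\mathbb Es_2^J+O\Big(\frac\varepsilon\nu\Big),\qquad\mathbb EU_{jj}^2=2\mathbb Es_2^J+O\Big(\frac\varepsilon\nu\Big),\qquad\mathbb EU_{jj}U_{kk}=O\Big(\frac\varepsilon\nu\Big). \tag{18}$$

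**Step 2: The noise matrix.** For $j\in J$, conditioning on $Q_J$ and using Minkowski's inequality gives
$$\|z_j^\top Q_J^az_j\|_{L^r}\lesssim\|s_a^J\|_{L^r}. \tag{19}$$
Take $J=\{j\}$, so that $F=h_jT$ is a scalar. By the Sherman–Morrison formula,
$$N_{jj}=v_j\,\mathbb E\big[z_j^\top Q_J^2z_j\,(1+F)^{-2}\big].$$
Insert $(1+F)^{-2}=1-2F+F^2(3+2F)(1+F)^{-2}$. The linear term contributes
$$-2h_j\,\mathbb E\big[s_2^J(s_1^J-1)+2s_3^J\big]=O(\varepsilon/\nu).$$
The last term contributes $O(h_*^2\nu^{-2})$, by (19) and Lemma 4. Thus
$$N_{jj}=v_j\big(\mathbb Es_2^J+O(\varepsilon/\nu)\big). \tag{20}$$

**Step 3: Removing the dependence on $J$.** For $j\in J$ and $J'=J\setminus\{j\}$,
$$Q_J-Q_{J'}=\frac{h_j\,Q_Jz_jz_j^\top Q_J}{1+F_{jj}}\succeq0.$$
Consequently,
$$0\le s_1^J-s_1^{J'}=\frac{h_j\,z_j^\top Q_J^2z_j}{1+F_{jj}},\qquad0\le s_2^J-s_2^{J'}\le\frac{2h_j\,z_j^\top Q_J^3z_j}{1+F_{jj}}.$$
We have $(1+F_{jj})^{-1}\le\|(I+F)^{-1}\|$. By (19) and Lemmas 3 and 4, the two differences have expectations $O(\varepsilon)$ and $O(\varepsilon/\nu)$. We may therefore replace $\mathbb Es_a^J$ by $\bar s_a:=\mathbb Es_a^\emptyset$ in (17), (18) and (20).

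**Step 4: Two trace identities.** By (17), $\pi_j-h_j=v_j(\bar s_1-1+O(\varepsilon))$. The left sides sum to zero because $\operatorname{tr}P=\operatorname{tr}H=n$. Hence $\bar s_1=1+O(\varepsilon)$ and $\pi_j=h_j+O(\varepsilon v_j)$.

Since $P^2=P$,
$$\mathbb E\operatorname{tr}(P-H)^2=\nu-2\sum_jh_j(\pi_j-h_j)=\nu+O(\varepsilon\nu).$$
By (18), the same quantity equals $\bar s_2(\nu^2+\sum_jv_j^2)+O(\varepsilon\nu)$. Here $\bar s_2\sum_jv_j^2=O(h_*)=O(\varepsilon\nu)$. It follows that $\bar s_2=(1+O(\varepsilon))/\nu$.

Substitute this value into (18) and (20). Centering $P$ at $\Pi$ rather than $H$ changes the moments in (18) by $O(\varepsilon^2)=O(\varepsilon/\nu)$. Equations (15) and (16) complete the proof. ∎

## D Proof of Theorem 2

For $\theta\in\mathbb C$, replace the coefficients of every client by
$$(\Pi^\theta,\Phi^\theta,N^\theta)=(1-\theta)(H,\bar\Phi,\bar N)+\theta(\Pi,\Phi,N).$$
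Run (2)–(3) with these coefficients, using transposes without conjugation. The output is a polynomial $f(\theta)$ with $f(0)=\bar{\mathcal R}_t(W)$ and $f(1)=\mathcal R_t(W)$.

Put $\eta=1/20$. Choose a universal $c>0$ such that, for $|\theta|\le c\rho$, each $O(\rho^{-1})$ factor in Proposition 1 has modulus at most $\eta$ after multiplication by $\theta$. Take $\rho_0\ge\max\{20,1/c\}$. Below, vector norms are Hermitian and $\|\cdot\|_*$ is the trace norm.

**One client.** For $u\in\mathbb C^p$, we have $\|\bar\Phi(uu^\top)\|_*\le(1+1/\rho)\|u\|_V^2$. The absolute values of the entries of $(\Phi^\theta-\bar\Phi)(uu^\top)$ sum to at most
$$\eta\|u\|_V^2+\frac\eta\nu\Big(\sum_jv_j|u_j|\Big)^2\le2\eta\|u\|_V^2.$$
Hence $\|\Phi^\theta(uu^\top)\|_*\le(1+3\eta)\|u\|_V^2$.

Now let $u=x-\gamma$. In each coordinate,
$$|x_j-h_ju_j|^2+v_j|u_j|^2=(1-h_j)|x_j|^2+h_j|\gamma_j|^2.$$
On the left side, replace $h_j$ by $\Pi^\theta_{jj}$ and $v_j$ by $(1+3\eta)v_j$. Since $|\Pi^\theta_{jj}-h_j|\le\eta v_j$, the increase is at most
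$$2\eta v_j|u_j||x_j-h_ju_j|+(\eta^2v_j^2+3\eta v_j)|u_j|^2\le\tfrac12h_j\big(|x_j|^2+|\gamma_j|^2\big).$$
Here we used $|u_j|^2\le2(|x_j|^2+|\gamma_j|^2)$ and $|x_j-h_ju_j|^2\le|x_j|^2+|\gamma_j|^2$. Summing over $j$ gives
$$\|x-\Pi^\theta u\|^2+\|\Phi^\theta(uu^\top)\|_*\le\|x\|^2-\tfrac12\|x\|_H^2+\tfrac32\|\gamma\|_H^2.$$

**One round.** The last inequality does not depend on the choice of real orthonormal basis, so we can average it over the clients. By convexity and $\omega_i^2\le\omega_i$, with $u_i=x-\gamma_i$,
$$\Big\|x-\sum_i\omega_i\Pi_i^\theta u_i\Big\|^2+\sum_i\omega_i^2\|\Phi_i^\theta(u_iu_i^\top)\|_*\le\Big(1-\frac{\mu_t}2\Big)\|x\|^2+\frac32\sum_i\omega_i\|\gamma_i\|_{H_i}^2. \tag{21}$$

The matrix $\Omega_{t-1}$ is complex symmetric. By the Takagi factorization, $\Omega_{t-1}=\sum_ax_ax_a^\top$ for vectors $x_a$ with $\sum_a\|x_a\|^2=\|\Omega_{t-1}\|_*$. Apply (21) to $x=g_{t-1}$, and then to each $x_a$ with all $\gamma_i$ set to zero. Also use $\|N^\theta\|_*\le(1+\eta)/\kappa$. For $\mathcal E_t=\|g_t\|^2+\|\Omega_t\|_*$, we obtain
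$$\mathcal E_t\le(1-\mu_t/2)\,\mathcal E_{t-1}+\tfrac32D_t.$$

**All rounds.** Let $\mathcal K$ be the bracket in the theorem. Iterating gives $|f(\theta)|\le\|W\|\mathcal E_t\le\frac32\|W\|\mathcal K$ on the disc $|\theta|\le c\rho$. The Schwarz lemma, applied to $f-f(0)$, yields
$$|f(1)-f(0)|\le\frac{3\|W\|\mathcal K}{c\rho}.$$
∎

## E Proofs of Theorem 3 and Proposition 2

### Proof of Theorem 3

Divide $\Sigma$ by $\kappa$ and multiply all parameter vectors by $\sqrt\kappa$. This preserves every quantity in the theorem, so assume $\kappa=1$. Then $\lambda_jv_j=h_j^2$ and $v_j=\lambda_j(1-h_j)^2$.

Under (7), the matrix $B_t=\Omega_t+g_tg_t^\top$ satisfies
$$B_t=(I-\Pi)B_{t-1}(I-\Pi)+\frac1m\big[\Phi(B_{t-1}+\Gamma)+\sigma^2N\big].$$
By (4) and (15), its diagonal follows a closed recursion with nonnegative coefficients.

For $|\eta|\le1/10$, define a comparison recursion by $b_{0,j}=\Delta_{0,j}^2$ and
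$$b_{s+1,j}=(1-h_j)^{2(1-\eta)}b_{s,j}+\frac{e^\eta v_j}{m\nu}\Big[\zeta_s+\varsigma^2+v_j(b_{s,j}+\Gamma_{jj})\Big],\qquad\zeta_s=\sum_kv_kb_{s,k}. \tag{22}$$
Put $f(\eta)=\sum_j\lambda_jb_{t,j}$, so that $f(0)=\bar{\mathcal R}_t$.

Proposition 1 gives $1-\pi_j=(1-h_j)(1+O(h_j/\rho))$. Since $h_j\le-\log(1-h_j)$, for a suitable $\delta=C/\rho$ we have
$$(1-h_j)^{1+\delta}\le1-\pi_j\le(1-h_j)^{1-\delta}.$$
The coefficients $q_{jk}$ and $N_{jj}$ are within factors $e^{\pm\delta}$ of their values under (6). Enlarge $\rho_0$ so that $\delta\le1/10$ and $\rho_0\ge20$. By induction on the round,
$$f(-\delta)\le\mathcal R_t\le f(\delta). \tag{23}$$

**Lower bound.** Keep only $\varsigma^2$ in the bracket of (22), and use
$$\sum_{s<t}(1-h_j)^{2(1-\eta)s}\ge\sum_{s<t}(1-h_j)^{3s}\ge\frac{1-e^{-3th_j}}{3h_j}\ge\frac{1-e^{-3}}3\cdot\frac{\min\{1,th_j\}}{h_j}.$$
Since $e^{-1/10}(1-e^{-3})/3>1/4$, this gives
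$$f(\eta)\ge\mathcal B\big((1-\eta)t\big)+\tfrac14\varsigma^2\mathcal V_t. \tag{24}$$

**Upper bound.** Bernoulli's inequality and $v_j/\nu\le1/\rho\le1/20$ give
$$(1-h_j)^{2(1-\eta)}+\frac{e^\eta v_j^2}{m\nu}\le(1-h_j)\Big(1-\frac45h_j+\frac{2h_j}\rho\Big)\le1-\frac32v_j.$$
Let $\zeta^*=\max_{s\le t}\zeta_s$. Since $e^\eta\le6/5$ and $v_j\Gamma_{jj}\le\varsigma^2$, for $s<t$ we have
$$b_{s+1,j}\le\Big(1-\frac32v_j\Big)b_{s,j}+\frac{6v_j}{5\nu}(\zeta^*+2\varsigma^2).$$
It follows that $b_{s,j}\le b_{0,j}+\frac4{5\nu}(\zeta^*+2\varsigma^2)$ for $s\le t$. Multiplying by $v_j$ and summing gives $\zeta^*\le\zeta_0+\frac45(\zeta^*+2\varsigma^2)$. Thus $\zeta^*\le5\zeta_0+8\varsigma^2$, where $\zeta_0=\mathcal B(1)$.

The bracket in (22) is therefore at most $2(\zeta^*+\varsigma^2)\le18(\mathcal B(1)+\varsigma^2)$. Also, $\sum_{s<t}(1-h_j)^{2(1-\eta)s}\le\min\{t,1/h_j\}$. Unrolling (22) gives
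$$f(\eta)\le\mathcal B\big((1-\eta)t\big)+22\big(\varsigma^2+\mathcal B(1)\big)\mathcal V_t. \tag{25}$$
Equations (23)–(25) prove (8).

**Multiplicative bound.** Fully expanded, $f(\eta)$ is a finite sum of exponential functions of $\eta$ with nonnegative coefficients. Hence $\log f$ is convex, and
$$\log\frac{f(0)}{f(-\delta)}\le\log\frac{f(\delta)}{f(0)}\le10\,\delta\log\frac{f(1/10)}{f(0)}.$$
We have $\mathcal B(s)\le\mathcal R_0$, $\mathcal V_t\le n/\nu$ and $n/\nu\ge1$. So (24) and (25) give
$$f(1/10)\le88f(0)+23\,\frac n\nu\,\mathcal R_0.$$
Together with (23), this proves (9). ∎

### Proof of Proposition 2

(1) The function $\mathcal B$ is nonincreasing. For $0<a<1$, Hölder's inequality gives $\mathcal B(as)\le\mathcal B(s)^a\mathcal R_0^{1-a}$. Thus $\mathcal B(at)\to0$ for one fixed $a>0$ if and only if this holds for every fixed $a>0$. Since $\kappa V\preceq\Sigma$, the quantity $\varsigma^2$ is bounded above and away from zero. Also $\mathcal B(1)\le\mathcal R_0$. The claim now follows from (8).

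(2) Constants in this part may depend on $\alpha,\beta,t$ and the assumed bounds. From
$$n=\sum_{j\le p}\frac1{1+\kappa j^\alpha}\le\int_0^\infty\frac{dx}{1+\kappa x^\alpha}$$
we get $\kappa\lesssim n^{-\alpha}$. If $\kappa<(2n)^{-\alpha}$, the first $2n$ summands would each exceed $1/2$, which is impossible. Hence $\kappa\asymp n^{-\alpha}$.

For $n\le j\le2n$, $h_j$ is therefore bounded away from $0$ and $1$. It follows that $\nu\asymp\rho\asymp n$ and $\mathcal V_t\asymp1/m$. Since $1-h_j\gtrsim n^{-\alpha}$ and $\delta\lesssim1/n$, we also have $\mathcal B((1\pm\delta)t)\asymp\mathcal B(t)$, uniformly in $\Delta_0$.

On the stated set of initial errors, $\mathcal B(1)\le1$ and
$$\sup\mathcal B(t)=\max_j\lambda_j^{2\beta}\Big(\frac\kappa{\kappa+\lambda_j}\Big)^{2t}.$$
Because $\lambda_j\le1$, this maximum is at most $\kappa^{2\min\{\beta,t\}}$. That order is attained at $j=1$ when $t\le\beta$, and at $j=n$ when $t\ge\beta$. Substituting into (8) completes the proof. ∎
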